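# Self-Normalized Change-Point Tests Are Biased

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a change in the mean can make a self-normalized change-point test less likely to reject. For the high-dimensional spatial sign test of Jiang, Wang and Shao (2022), and for its mean-based counterpart, a single change can do so. We derive the exact logarithmic asymptotics of the limiting size and power as the level $\alpha$ tends to zero. The tests are biased against changes in the first or last fifth of the sample, and their least power is $\exp\{-\Theta(\log^{7/5}(1/\alpha))\}$. Consequently, the efficiency gain of spatial signs can turn into a loss of power, for every non-degenerate scale distribution. The univariate test of Shao and Zhang (2010) is also biased at small levels. We exhibit bias at the tabulated 5% critical value, and construct a tuning-free self-normalizer whose limiting power is strictly increasing at every level.

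*Keywords:* Change Points, Monotone Power, Self-Normalization, Small Ball Probability, Spatial Sign

## 1 Introduction

A test for a change in the mean may lose power as the change grows, because the change inflates the variance estimator; see Vogelsang (1999) and Crainiceanu and Vogelsang (2007). To remove this defect, Shao and Zhang (2010) introduced a self-normalizer computed separately on the two sides of each candidate change point. Their self-normalized (SN) test is regarded as having monotone power against a single change; see Dai and She (2021) and Heinrichs (2025). Its known failures arise when the number of changes is misspecified (Zhang and Lavitas, 2018; Dai and She, 2021). The work closest to ours is Dai and She (2021), who observe low power against one early or late change. In the simulation that motivates their work, the power still increases with the change and exceeds the level.

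Wang, Zhu, Volgushev and Shao (2022) carried the construction to high dimension. Jiang, Wang and Shao (2022), henceforth JWS, combined it with the spatial signs of Chakraborty and Chaudhuri (2017). They showed that, for randomly scaled data, spatial signs multiply the noncentrality parameter by a constant $K>1$. This is a power gain if the limit law increases with the noncentrality, which JWS expect from a simulation with a change at the midpoint. We ask a more basic question: **is the power always at least the level, and if not, how small can it be?**

We make three contributions. First, we compute the exponential rate of the rejection probability under the null and under local alternatives. The rate identifies a critical location, between $1/5$ and $1/4$, at which bias sets in. It disproves the expected monotonicity and shows that $K>1$ can reduce power. The argument also covers the original Shao–Zhang test. Second, we determine the order of the logarithm of the least power, which shows that this power is eventually below every power of the level. Third, we give a self-normalizer for which monotonicity holds, so that spatial signs do improve power. We know of no earlier proof that these tests are biased against the single-change alternative for which they were designed.

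Section 2 recalls the statistics and Section 3 contains the main results. Section 4 presents the new test, Section 5 treats the 5% level, and Section 6 concludes. Proofs and auxiliary lemmas are in the supplement. We write $(j)_2=j(j-1)$ and use $\|\cdot\|$ for the Euclidean or $L^2[0,1]$ norm. The variable $Z$ is standard normal with upper tail $\bar\Phi$, and $C$ is a positive absolute constant that may change from line to line.

## 2 Test Statistics

Let $Y_1,\dots,Y_n\in\mathbb R^p$, and let $S(y)=y/\|y\|$ with $S(0)=0$. Define

$$D^{(s)}(k;l_1,l_2)=\sum_{l_1\le i\ne j\le k}\ \sum_{k<a\ne b\le l_2}S(Y_i-Y_a)'S(Y_j-Y_b).$$

The statistic of JWS is

$$T_n^{(s)}=\max_{4\le k\le n-4}\frac{nD^{(s)}(k;1,n)^2}{\sum_{t=2}^{k-2}D^{(s)}(t;1,k)^2+\sum_{t=k+2}^{n-2}D^{(s)}(t;k+1,n)^2}.$$

Replacing $S$ by the identity gives $D$ and the mean-based statistic $T_n$.

## 3 Theoretical Properties

### 3.1 Assumptions and Known Limits

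We use the model of JWS.

**Assumption 3.1.** Up to a common shift, $Y_i=\delta\mathbf 1(i>k^*)+\xi_i/R_i$, and the following hold.

(i) The $\xi_i$ are i.i.d. with covariance $\Sigma$. Each consists of the first $p$ terms of a centered, strictly stationary sequence with variance $\sigma^2\in(0,\infty)$, whose $\rho$-mixing coefficients satisfy $\sum_j\rho(2^j)<\infty$.

(ii) The $R_i$ are i.i.d. copies of $R>0$, independent of the $\xi_i$, and $E(R^4+R^{-4})<\infty$.

(iii) As $p\to\infty$, $\|\delta\|^2=o(p)$, $\delta'\Sigma\delta=o(\|\Sigma\|_F^2)$, and $n\|\delta\|^2/\{E(R^{-2})\|\Sigma\|_F\}\to c\in[0,\infty)$.

We need two results from Theorems 3.4 and 3.5 of JWS and their proofs. The first concerns fixed $n$. Let $Z_{ij}=Z_{ji}$, $i<j$, be standard normal variables, independent of each other and of the $R_i$. Put

$$\tilde Z_{ij}=Z_{ij}/(R_iR_j)+(c/n)E(R^{-2})\mathbf 1(i,j\le k^*).$$

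As $p\to\infty$, jointly over distinct indices and with the $R_i$,

$$\frac{(Y_i-Y_a)'(Y_j-Y_b)}{\|\Sigma\|_F}\overset{\mathcal D}{\to}\Pi_{iajb}:=\tilde Z_{ij}-\tilde Z_{ib}-\tilde Z_{aj}+\tilde Z_{ab},\qquad \frac{\|Y_i-Y_a\|^2}{p\sigma^2}\to_p R_i^{-2}+R_a^{-2}.\tag{1}$$

The second concerns the sequential limit, in which $p\to\infty$ and then $n\to\infty$ with $k^*/n\to\tau\in(0,1)$. Let $\mathbb W$ be Gaussian white noise on $[0,1]^2$, and set

$$h_{u;a,b}=(b-u)\mathbf 1_{(a,u]}-(u-a)\mathbf 1_{(u,b]},$$

$$G(u;a,b)=\mathbb W(h_{u;a,b}\otimes h_{u;a,b}),\qquad \Delta(u;a,b)=\Big(\int_0^\tau h_{u;a,b}\Big)^2.$$

These are the $G$ and $\Delta$ of JWS, with their $Q(a,b)$ realized as $\mathbb W([a,b]^2)$. As processes in the rescaled indices,

$$\frac{p\sigma^2D^{(s)}}{n^3\|\Sigma\|_F}\rightsquigarrow\nu(\sqrt2G+Kc\Delta),\qquad \frac{D}{n^3\|\Sigma\|_F}\rightsquigarrow E(R^{-2})(\sqrt2G+c\Delta),\tag{2}$$

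where

$$\nu=E\frac{R_1R_2}{\sqrt{(R_1^2+R_3^2)(R_2^2+R_3^2)}},\qquad K=\frac{E(R^{-2})}{\nu}\Big(E\frac{R_1R_2}{\sqrt{R_1^2+R_2^2}}\Big)^2.$$

If $R$ is non-degenerate, then $K>1$.

With $\tilde G=G+c\Delta/\sqrt2$, define

$$N_r=\tilde G(r;0,1),\qquad W_r=\int_0^r\tilde G(u;0,r)^2du+\int_r^1\tilde G(u;r,1)^2du,\qquad \mathcal T(c)=\sup_{0<r<1}\frac{N_r^2}{W_r}.$$

The sequential limits of $T_n$ and $T_n^{(s)}$ are $\mathcal T(c)$ and $\mathcal T(Kc)$.

We measure the signal by $\mu=c\tau(1-\tau)/\sqrt2$, the mean of $N_\tau$ in units of its standard deviation. At the critical value $x$, the limiting size and power are

$$\alpha(x)=P\{\mathcal T(0)>x\},\qquad \beta(x;\tau,\mu)=P\{\mathcal T(c)>x\}.$$

The spatial sign test has power $\beta(x;\tau,K\mu)$.

### 3.2 Size and Power at Small Levels

Small levels occur in practice: the segmentation algorithm of JWS uses p-value thresholds such as $0.001$. Put

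$$\ell=\frac{\pi\sqrt x}{16},\qquad A(r)=\frac{\sqrt2\{r^{7/2}+(1-r)^{7/2}\}}{r(1-r)},\qquad q_r=\min\Big\{\frac{\tau(1-r)}{r(1-\tau)},\frac{r(1-\tau)}{\tau(1-r)}\Big\}.$$

The function $A$ is symmetric about $1/2$, strictly decreasing on $(0,1/2]$, and satisfies $A(1/2)=1$.

**Theorem 3.1.** Fix $\tau\in(0,1)$. If $x\to\infty$ and $\mu/\sqrt\ell\to m\in[0,\infty)$, then

$$-\frac1\ell\log\beta(x;\tau,\mu)\to J_\tau(m):=\frac12\inf_{0<r<1,\ y>0}\Big\{(y-mq_r)^2+m^2(1-q_r)^2+\frac{A(r)^2}{y^2}\Big\}.\tag{3}$$

In particular, $\log\alpha(x)\sim-\pi\sqrt x/16$ and $\beta(x;\tau,\mu)=\alpha(x)^{J_\tau(m)+o(1)}$.

The three terms in (3) are the costs of a large numerator, of cancelling the signal in the self-normalizer, and of making the self-normalizer small. Under the null, rejection is cheapest at $r=1/2$. An early change adds little to the numerator at that split, but it enters the self-normalizer almost fully. The split $r=\tau$ avoids this contamination, but there $A(r)$ is large.

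### 3.3 Bias

**Theorem 3.2.** There is a constant $\tau_0\in[1/5,1/4]$ with the following properties.

(i) If $\min(\tau,1-\tau)<\tau_0$, then $J_\tau(m)>1$ for some $m>0$.

(ii) If $\min(\tau,1-\tau)>\tau_0$, then $J_\tau(m)<1$ for every $m>0$.

(iii) In case (i), for every $K>1$ there are $m,\epsilon>0$ such that, for all large $x$,

$$\beta(x;\tau,Km\sqrt\ell)\le\alpha(x)^{\epsilon}\,\beta(x;\tau,m\sqrt\ell).$$

By (i), both tests are biased at all sufficiently small levels, and $\mathcal T(c)$ is not stochastically increasing in $c$. By (iii), for every non-degenerate $R$ in Assumption 3.1, the ratio of the power of the spatial sign test to that of the mean-based test can be arbitrarily small. At the midpoint, $2J_{1/2}(m)=\min_{y>0}\{(y-m)^2+y^{-2}\}$ is decreasing in $m$, which agrees with the simulation of JWS.

The next result considers all single changes at once.

**Theorem 3.3.** For all sufficiently large $x$, with $\alpha=\alpha(x)$,

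$$\exp\{-C\log^{7/5}(1/\alpha)\}\le\inf_{0<\tau<1,\ \mu\ge0}\beta(x;\tau,\mu)\le\exp\{-C^{-1}\log^{7/5}(1/\alpha)\}.$$

The upper bound holds at $\tau=x^{-1/5}$ and $\mu=x^{7/20}$.

These alternatives carry a strong signal. The upper $\alpha$-quantile of the normal law is $O(x^{1/4})=o(\mu)$, so the level-$\alpha$ two-sample test with known split and variance has power tending to one.

### 3.4 The Univariate Test

Let $B$ be a Brownian motion and $\tilde B(u)=B(u)+\mu(u\wedge\tau)/\sqrt{\tau(1-\tau)}$. The local limit of the Shao–Zhang statistic is $\sup_rN_r^2/W_r$, with $\tilde G(u;a,b)$ replaced by

$$\tilde B(u)-\tilde B(a)-\frac{u-a}{b-a}\{\tilde B(b)-\tilde B(a)\}.$$

**Theorem 3.4.** For this limit, (3) holds with $\ell=\sqrt x$ and with the rate

$$J_\tau^{\rm SZ}(m)=\frac12\inf_{0<r<1,\ y>0}\Big\{(y-m\sqrt{q_r})^2+m^2(1-q_r)+\frac1{4r(1-r)y^2}\Big\}.$$

Moreover, $J_\tau^{\rm SZ}(0)=1$, and $J_\tau^{\rm SZ}(m)\to1+m^2/2$ as $\tau\to0$.

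Thus, for every $L$, there is a fixed location at which the power of the Shao–Zhang test dips below $\alpha^L$ at all sufficiently small levels $\alpha$.

## 4 A Test with Monotone Power

The bias disappears if the self-normalizer is free of the signal wherever the change lies. Define the forward and backward spatial ranks

$$F_i=\frac1{i-1}\sum_{a<i}S(Y_i-Y_a),\qquad B_j=\frac1{n-j}\sum_{b>j}S(Y_j-Y_b).$$

When $i<j$, a single change affects at most one of $F_i$ and $B_j$. We therefore set

$$M_n^{(s)}=\frac{\max_{2\le k\le n-2}D^{(s)}(k;1,n)^2}{4n^4\sum_{2\le i<j\le n-1}(F_i'B_j)^2},$$

and define $M_n$ in the same way without spatial signs. This builds on two familiar ideas: estimating scale from differences that are insensitive to a change (for example, Wang and Feng, 2023), and studentizing by inner products at fixed $n$ (Li, 2023).

**Theorem 4.1.** Let Assumption 3.1 hold and fix any $x>0$.

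(i) Suppose $R\equiv1$, $n\ge8$ is fixed, and $2\le k^*\le n-2$. As $p\to\infty$, both $M_n^{(s)}$ and $M_n$ converge in distribution to a variable $\mathcal M_n(c)$ whose null law depends only on $n$. The probability $P\{\mathcal M_n(c)>x\}$ increases strictly to one as $c$ increases.

(ii) For general $R$, the sequential limits of $M_n^{(s)}$ and $M_n$ are $\mathcal M(Kc)$ and $\mathcal M(c)$, where $\mathcal M(c)=\sup_r\tilde G(r;0,1)^2$. The probability $P\{\mathcal M(c)>x\}$ increases strictly to one as $c$ increases.

For non-degenerate $R$, spatial signs now give strictly greater limiting power at every level, every location and every $c>0$.

## 5 A Numerical Example

Bias also occurs at a conventional level under the fixed-$n$ calibration that JWS recommend. For $n=20$, their simulated 5% critical value is $1624.11$.

**Theorem 5.1.** Let Assumption 3.1 hold with $R\equiv1$, $n=20$ and $k^*=2$. If $c=20\sqrt{171}$, then

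$$\limsup_{p\to\infty}P(T_{20}^{(s)}>1624.11)<0.02.$$

The limiting rejection probability tends to one as $c\to\infty$. Both statements also hold for $T_{20}$.

The location $k^*=2$ belongs to the alternative of JWS, although it precedes the first scanned split. The second statement shows that the test is consistent against it. At the stated $c$, the two-sample statistic at the true split has a mean of $\sqrt{153}>12$ standard deviations.

## 6 Conclusion

Splitting the self-normalizer at each candidate location removes the signal from it only at the true location. At small levels, the contamination at other locations produces severe bias and can reverse an efficiency comparison. Forward and backward ranks remove the problem for temporally independent data.

Several questions remain open. We have not proved that $\mathcal T(c)$ is monotone at every level when $\tau=1/2$, nor found the constant in Theorem 3.3 or the largest level at which bias occurs. Extending Theorem 4.1 to time series would also be useful.

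---

# Supplement

## S.1 Proofs of Theorems

We use two standard inequalities (Anderson, 1955; Li and Shao, 2001). Let $X$ be a centered Gaussian element, $\mathcal C$ a closed symmetric convex set, and $f$ a shift with Cameron–Martin norm $\|f\|_H$. Then

$$e^{-\|f\|_H^2/2}P(X\in\mathcal C)\le P(X+f\in\mathcal C)\le P(X\in\mathcal C).\tag{S.1}$$

The objects $X,X_1,X_2,f_1,f_2$ and the events $E_r$ used below are defined in Section S.2.

### S.1.1 Proof of Theorem 3.1

Put $U_r=W_r/\{r(1-r)\}^2$. By Lemma S.1, $N_r^2/W_r=(Z+\mu q_r)^2/U_r$, with $Z$ independent of $U_r$.

*Lower bound.* Fix $r$ and $y>0$. Then

$$\beta\ge P(Z+\mu q_r>y\sqrt\ell)\,P(xU_r\le y^2\ell).$$

The first factor is at least $\exp\{-\ell(y-mq_r)^2/2+o(\ell)\}$. The shift $(f_1,f_2)$ has Cameron–Martin norm $\mu(1-q_r)$. By (S.1) and Lemma S.2(i), the second factor is at least

$$\exp\Big[-\frac\ell2\Big\{m^2(1-q_r)^2+\frac{A(r)^2}{y^2}\Big\}+o(\ell)\Big].\tag{S.2}$$

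Optimizing over $r$ and $y$ gives the lower bound.

*Upper bound.* Here $c=O(x^{1/4})$, so Lemma S.3 applies. By compactness, it suffices to prove

$$\limsup\ell^{-1}\log P(E_{r_x})\le-J_\tau(m)$$

along sequences with $r_x\to r\in[0,1]$. Choose $M$ so that $|Z|+\mu\le M\sqrt\ell$ except with probability at most $e^{-(J_\tau(m)+1)\ell}$, and discard the exceptional event.

Suppose $r\in\{0,1\}$. Then $|N_{r_x}|+1=o(\sqrt\ell)$, while $W_{r_x}\ge2^{-7}\|X_i+f_i\|^2$ for the index $i$ of the longer segment. By (S.1), the remaining probability is at most $P\{\|X\|^2\le o(\ell/x)\}$. Since $x/\ell\asymp\ell$, Lemma S.2(i) shows that its logarithm divided by $\ell$ tends to $-\infty$.

Suppose $0<r<1$. For fixed $y>0$, take $t=xA(r)^2/y^4$ in Markov's inequality:

$$P(xU_{r_x}\le y^2\ell)\le e^{ty^2\ell/(2x)}Ee^{-tU_{r_x}/2}.$$

By Lemma S.2, the right side is at most (S.2). To see this for $r\ne\tau$, note that the point indexing the shift in Lemma S.1 converges to an interior point, so $\omega\to1$. For $r=\tau$ we have $q_r=1$, and $\omega\ge0$ suffices.

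Now divide the range $[0,M]$ of $|Z+\mu q_{r_x}|/\sqrt\ell$ into intervals $[j\eta,(j+1)\eta]$, and put $y_j=(j+2)\eta$. The $j$th interval has probability at most

$$\exp[-\ell\{(y_j-mq_r)^2-O(\eta)\}/2+o(\ell)],$$

where the implied constant depends only on $M$ and $m$. On this interval, $E_{r_x}$ implies $xU_{r_x}\le y_j^2\ell$ for large $x$. Multiply the two bounds using independence, sum over the finitely many $j$, and let $\eta\to0$.

Finally, $J_\tau(0)=\min_rA(r)=1$, which gives the statement about $\alpha(x)$. ∎

### S.1.2 Proof of Theorem 3.2

By time reversal, assume $\tau\le1/2$. Let $w=(1-r)/r$ and $w_\tau=(1-\tau)/\tau$. Then

$$A(r)=a(w):=\frac{\sqrt2(1+w^{7/2})}{w(1+w)^{3/2}},$$

which is strictly increasing for $w\ge1$. For $m>0$, define

$$\psi(q,a)=\min_{y>0}\{(y-mq)^2+m^2(1-q)^2+a^2/y^2\}.$$

This is strictly increasing in $a$. It is strictly decreasing in $q\in[0,1]$, as one sees by increasing $y$ and $mq$ by the same amount. Hence any $r<\tau$ is improved by $r=\tau$, and any $r>1/2$ by $r=1/2$. It follows that

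$$2J_\tau(m)=\min_{1\le w\le w_\tau}\psi(w/w_\tau,a(w)).\tag{S.3}$$

Let $\tau<\tau'\le1/2$. Replacing $(\tau,w)$ by $(\tau',w\wedge w_{\tau'})$ weakly increases $q$ and weakly decreases $a$, and at least one change is strict. So $J_\tau(m)$ is strictly decreasing in $\tau\in(0,1/2]$. Parts (i) and (ii) therefore hold with

$$\tau_0=\sup\{\tau\le1/2:\ \sup_mJ_\tau(m)>1\},$$

once we verify its bounds.

*Proof that $\tau_0\ge1/5$.* Take $\tau=1/5$ and $m=2$. On $[1,4]$ we have $\sqrt w\ge(w+2)/3$. Using this and expanding gives

$$2(1+w^{7/2})^2-w^2(1+w)^3(w-0.4)^2\ge w^3(w^2-1.1w-1)^2\ge0.$$

Thus $a(w)\ge w-0.4$. Put $t=(w-0.4)/(2y)>0$. By the Cauchy–Schwarz inequality, the objective in (S.3) is at least

$$\{(1-t)y-0.2\}^2+(1.8-ty)^2+4t^2\ge\frac{(1.8-2t)^2}{t^2+(1-t)^2}+4t^2.$$

The first term on the right exceeds $2$ when $t\le0.3$, and the second exceeds $2$ when $t\ge0.71$. In between, the denominator is at most $0.6$, so the sum is at least $1.8^2/1.6>2$. The minimum in (S.3) is attained, so $J_{1/5}(2)>1$.

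*Proof that $\tau_0\le1/4$.* Take $\tau=1/4$, and note that $a(1.5)^2<1.5$ and $a(3)^2<8$. The following choices keep the objective at most $2$.

| Range of $m$ | $(w,y)$ | Upper bound on the objective |
|---|---|---|
| $[0,1.2]$ | $(1,1)$ | $2-2m/3+5m^2/9$ |
| $[1.2,2]$ | $(1.5,1.4)$ | $(1.4-m/2)^2+m^2/4+0.77$ |
| $[2,\infty)$ | $(3,m)$ | $8/m^2$ |

The first two bounds are convex in $m$, so it suffices to check their endpoints.

*Proof of (iii).* Choose $m_0$ with $J_\tau(m_0)>1$. Taking $(r,y)=(1/2,1)$ gives $\limsup_{m\to0}J_\tau(m)\le1$. Hence the sequence $J_\tau(K^{-j}m_0)$, $j\ge0$, decreases strictly at some step. This yields an $m$ with $J_\tau(Km)>J_\tau(m)$, and Theorem 3.1 completes the proof. ∎

### S.1.3 Proof of Theorem 3.3

By Theorem 3.1, $x^{7/10}\asymp\log^{7/5}(1/\alpha)$. Assume $\tau\le1/2$, and put $\theta=\mu\tau/(1-\tau)$. For $r\ge\tau$, the process $\tilde G(\cdot;r,1)$ is centered, and

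$$EN_r=\theta(1-r)^2,\qquad E\tilde G(u;0,r)=\theta\{(u/\tau)\wedge1\}^2\{r-(u\vee\tau)\}^2.\tag{S.4}$$

*Lower bound.* Take $r=\max(\tau,x^{-1/5}/2)\le1/2$, so that $EN_r\ge\theta/4$. If $r=\tau$, the second drift in (S.4) vanishes. Otherwise its $L^2$ norm is at most $\theta r^{5/2}=\theta/\sqrt{32x}$. In both cases, the triangle inequality shows that $N_r-\sqrt{xW_r}$ is at least its value at $\mu=0$ for the same noise. Since $r^7+(1-r)^7\le1$, Lemmas S.1 and S.2 give

$$\beta\ge P(rZ/2>x^{3/20})\,P(\|X\|^2\le x^{-7/10})^2\ge e^{-Cx^{7/10}}.$$

*Upper bound.* Take $\tau=x^{-1/5}$ and $\mu=x^{7/20}$. For large $x$, we have $c\le x$ and $\theta\ge\mu\tau=x^{3/20}\ge1$. By Lemma S.3, it suffices to bound $P(E_r)$ uniformly in $r$. Put $v=r/\tau$. Discard the event $|Z|>\mu$, whose probability is at most $2e^{-x^{7/10}/2}$.

If $v\le10$, then $|N_r|+1\le21x^{3/20}$ and $W_r\ge2^{-7}\|X_2+f_2\|^2$. By (S.1) and Lemma S.2, the remaining probability is at most

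$$P(\|X\|^2\le Cx^{-7/10})\le e^{-x^{7/10}/C}.$$

If $v>10$, then $|N_r|+1\le r\mu+\theta+1\le\theta(v+2)$. Let

$$\zeta=\tau^{-1}\int_\tau^{2\tau}G(u;0,r)\,du.$$

The variable $G(u;0,r)$ has standard deviation $ru(r-u)$, so $\zeta$ is centered normal with standard deviation at most $2\tau r^2$. Hence $\zeta\ge-\theta r^2/8$ except with probability at most $e^{-\mu^2/512}$. The drift on $[\tau,2\tau]$ is at least $\theta r^2/4$. Outside the exceptional events, the Cauchy–Schwarz inequality gives

$$\sqrt{xW_r}\ge\sqrt{x\tau}\,\theta r^2/8=\theta v^2/8>\theta(v+2),$$

so $E_r$ does not occur. ∎

### S.1.4 Proof of Theorem 3.4

The centered process now consists of Wiener integrals of $h_{u;a,b}/(b-a)$. The calculation in Lemma S.1 gives

$$N_r=\sqrt{r(1-r)}(Z+\mu\sqrt{q_r}),\qquad W_r=r^2\|X_1+f_1\|^2+(1-r)^2\|X_2+f_2\|^2.$$

Here $X_1,X_2$ are Brownian bridges, and $Z,X_1,X_2$ are independent. The shifts have the form in Lemma S.1, with $\Gamma(s,t)=s\wedge t-st$ and coefficient $\mu\sqrt{1-q_r}$.

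The eigenvalues are $(\pi j)^{-2}$, so $\log Ee^{-t\|X\|^2/2}\sim-\sqrt t/2$. With $U_r=W_r/\{r(1-r)\}$ and $\ell=\sqrt x$, this replaces $A(r)$ by $\{4r(1-r)\}^{-1/2}$. Lemma S.2(ii) holds unchanged. So does Lemma S.3, with $c=\mu/\sqrt{\tau(1-\tau)}$, because the new integrands are also bounded and Lipschitz in $L^1$. The proof of Theorem 3.1 therefore gives the stated rate.

Taking $(r,y)=(1/2,1)$ shows that $J_\tau^{\rm SZ}(m)\le1+m^2/2$. Any pair $(r,y)$ that does at least as well has $y$ bounded. Its $r$ therefore lies in a compact subset of $(0,1)$ that does not depend on $\tau$. On this subset, $q_r\to0$ uniformly as $\tau\to0$. Since $y^2+\{4r(1-r)y^2\}^{-1}\ge2$, the remaining claims follow. ∎

### S.1.5 Proof of Theorem 4.1

(i) By (1), all normalized distances have the same limit, which cancels from the ratio. So the two statistics have the same limit. Its denominator is an almost surely positive function of the $\Pi_{iajb}$ with $a<i<j<b$.

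No split separates both pairs $\{a,i\}$ and $\{j,b\}$. These contrasts are therefore free of $c$. By Lemma S.4, they are also independent of the vector $(\mathcal D(k;1,n))_k$. The mean of that vector is a positive multiple of $c\operatorname{Cov}\{\mathcal D(\cdot;1,n),\mathcal D(k^*;1,n)\}$. Apply Lemma S.5 conditionally on the denominator.

(ii) Put $g_{ia}=R_a/\sqrt{R_i^2+R_a^2}$ and $g_i=E(g_{ia}\mid R_i)$, so that $Eg_i^2=\nu$. By (1), the variables $p\sigma^2F_i'B_j/\|\Sigma\|_F$ converge, jointly with the numerator, to

$$\eta_{ij}=\frac{\sum_{a<i,\ b>j}(g_{ia}g_{jb}Z_{ij}-g_{ia}g_{bj}Z_{ib}-g_{ai}g_{jb}Z_{aj}+g_{ai}g_{bj}Z_{ab})}{(i-1)(n-j)}.$$

The $Z$'s are orthonormal. Given $R_i$, the average of $g_{ia}$ over $a<i$ is an i.i.d. average with mean $g_i$, and the same holds for $j$. Therefore

$$E(\eta_{ij}-g_ig_jZ_{ij})^2=O\{(i-1)^{-1}+(n-j)^{-1}\}.$$

These errors sum to $O(n\log n)$. The variable $2n^{-2}\sum g_i^2g_j^2Z_{ij}^2$ has mean tending to $\nu^2$ and variance $O(1/n)$. Hence $2n^{-2}\sum\eta_{ij}^2\to_p\nu^2$, and (2) gives the limit $\mathcal M(Kc)$.

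For $M_n$, the same argument applies with $g_{ia}=R_i^{-1}$ and $E(R^{-2})$ in place of $\nu$. Finally, $\Delta(r;0,1)=\operatorname{Cov}\{G(r;0,1),G(\tau;0,1)\}$, so Lemma S.5 gives strict monotonicity. ∎

### S.1.6 Proof of Theorem 5.1

We work with the common limit of the two statistics and lower the threshold to $1620=20\cdot9^2$. For $t\ge2$, we have $E\mathcal D(t;1,l)=\sqrt{684}\,(l-t)_2$.

Fix $k\in\{4,\dots,16\}$, put $N=20-k$, and divide every $\mathcal D$ by $\sqrt{684}\,(N)_2$. By Lemma S.4, rejection at $k$ becomes

$$(1+sZ)^2>\|L\|^2+\|V\|^2,\qquad s^2=(k)_2/(N)_2.$$

Here $Z$, $L=(L_2,\dots,L_{k-2})$ and $V$ are independent and Gaussian, with $EL_j=9(k-j)_2/(N)_2$ and $EV=0$. The covariances of $L$ and $V$ are $\Lambda_k$ and $\Lambda_N$, where

$$\Lambda_l=\frac{9(l-1)(l-2)}{38\{(N)_2\}^2}\Big[(i\wedge j)_2\,\big(l-(i\vee j)\big)_2\Big]_{i,j=2}^{l-2}.$$

*Splits $4\le k\le8$.* The normal hazard rate is convex (Sampford, 1953). Integrating its tangent at zero gives

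$$\bar\Phi(z)\le\tfrac12\exp(-z\sqrt{2/\pi}-z^2/\pi),\qquad z\ge0.$$

Also $\bar\Phi(z+2/s)\le e^{-2/s^2}\bar\Phi(z)\le0.01\bar\Phi(z)$, since $s^2\le14/33$. Thus

$$P(|1+sZ|>1+sz)\le\exp(-2/3-z\sqrt{2/\pi}-z^2/\pi).$$

Suppose $t>0$ satisfies

$$(ts-\sqrt{2/\pi})^2\le\tfrac43(2/\pi-ts^2).\tag{S.5}$$

Comparing the quadratics in $z$ then gives $P(|1+sZ|>y)\le e^{t(1-y^2)/2}$ for $y\ge1$. The same bound is trivial for $0\le y<1$. Taking Gaussian Laplace transforms, the rejection probability at $k$ is at most

$$e^{t/2-e_k}\det(I+t\Lambda_N)^{-1/2},\qquad e_k=\frac{t\|EL\|^2}{2(1+t\operatorname{tr}\Lambda_k)}.$$

The vector $V$ is Markov, with squared lag-one correlations

$$b_j=\frac{(j-1)(N-j-2)}{(j+1)(N-j)}.$$

Successive conditioning gives $\det(I+t\Lambda_N)=\prod_{j=2}^{N-2}d_j$, where

$$\kappa_2=1,\qquad d_j=1+t\kappa_j(\Lambda_N)_{jj},\qquad \kappa_{j+1}=1-b_j+b_j\kappa_j/d_j.$$

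Each $t$ below satisfies (S.5), and all entries are rounded conservatively.

| $k$ | $t$ | $e_k\ge$ | Determinant $\ge$ | Probability $\le$ |
|---|---|---|---|---|
| 4 | 5 | 0 | $1.2\times10^9$ | 0.0004 |
| 5 | 4 | 0.14 | $1.6\times10^7$ | 0.0017 |
| 6 | 3 | 0.65 | $2.6\times10^5$ | 0.0046 |
| 7 | 2.1 | 1.79 | 5800 | 0.0063 |
| 8 | 1.45 | 3.52 | 295 | 0.0036 |

*Splits $9\le k\le16$.* Rejection implies $|1+sZ|>L_2$. This has probability at most $\bar\Phi(z_k^-)+\bar\Phi(z_k^+)$, where

$$z_k^\pm=\frac{9(k-2)_2\pm(N)_2}{\sqrt{(k)_2(N)_2+9(k-1)_2(k-2)_2/19}}.$$

We have $z_9^->2.8$ and $z_{10}^->4.1$, and the other fourteen values exceed $5$. These splits contribute less than $0.0026$. The total over all splits is therefore below $0.0192$.

As $c\to\infty$, the ratio at $k=4$ converges in probability to $20\cdot240^2/2^2=288000$, which exceeds the critical value. ∎

## S.2 Auxiliary Lemmas

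Let $X$ be the centered Gaussian process on $[0,1]$ with covariance

$$\Gamma(s,t)=(s\wedge t)^2\{1-(s\vee t)\}^2.$$

For $0<s<1$, put $\gamma_s=\Gamma(\cdot,s)/\sqrt{\Gamma(s,s)}$. Its Cameron–Martin norm is one.

**Lemma S.1.** For each $r\in(0,1)$,

$$N_r=r(1-r)(Z+\mu q_r),\qquad W_r=r^7\|X_1+f_1\|^2+(1-r)^7\|X_2+f_2\|^2,$$

where $Z,X_1,X_2$ are independent and $X_1,X_2$ are copies of $X$. If $r>\tau$, then $f_1=\mu(1-q_r)\gamma_{\tau/r}$ and $f_2=0$. If $r<\tau$, then $f_1=0$ and $f_2=\mu(1-q_r)\gamma_{(1-\tau)/(1-r)}$. Both shifts vanish if $r=\tau$.

*Proof.* The function $h_{r;0,1}$ is constant on each side of $r$. The functions $h_{u;0,r}$ and $h_{u;r,1}$ integrate to zero and are supported on opposite sides of $r$. The three families are thus orthogonal, which gives independence.

For $u\le v$,

$$\langle h_{u;a,b},h_{v;a,b}\rangle=(b-a)(u-a)(b-v).$$

Squaring shows that $X_1(s)=r^{-3}G(rs;0,r)$ has covariance $\Gamma$, and that $G(r;0,1)$ has standard deviation $r(1-r)$. For $r>\tau$, the shifts follow from $\Delta(r;0,1)=\tau^2(1-r)^2$ and $\Delta(rs;0,r)=r^4\Gamma(s,\tau/r)$. Time reversal gives the remaining statements. ∎

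Part (i) of the next lemma belongs to the known small ball theory of Gaussian Markov processes; see Li (2001). We include a derivation.

**Lemma S.2.** (i) As $t\to\infty$, $\log Ee^{-t\|X\|^2/2}\sim-\pi\sqrt{2t}/16$. For $a_1,a_2\ge0$, not both zero,

$$\log P(a_1^2\|X_1\|^2+a_2^2\|X_2\|^2\le\epsilon)\sim-\frac{\pi^2(a_1+a_2)^2}{256\epsilon}\qquad(\epsilon\to0).$$

(ii) We have

$$Ee^{-t\|X+b\gamma_s\|^2/2}=e^{-b^2\omega(t,s)/2}Ee^{-t\|X\|^2/2},$$

where $0\le\omega\le1$. Moreover, $\omega(t,s)\to1$ as $t\to\infty$ and $s\to s_0\in(0,1)$.

*Proof.* (i) Let $\lambda_j$ be the eigenvalues of $\Gamma$. The process has the Markov representation $X(s)=(1-s)^2B\{s^2/(1-s)^2\}$. Conditioning on $X(\eta)$ and $X(1-\eta)$ changes the covariance by rank two and leaves three independent pieces.

The covariance of the middle piece is the Dirichlet Green function on $[\eta,1-\eta]$ of

$$\phi\mapsto-\Big(\frac{\phi'}{2s(1-s)}\Big)'+\frac{\phi}{s^2(1-s)^2}.$$

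Indeed, $s^2$ and $(1-s)^2$ solve the homogeneous equation and have Wronskian $2s(1-s)$. By Weyl's law for regular Sturm–Liouville problems, the number of eigenvalues of this piece above $\epsilon$ is asymptotic to

$$\frac1{\pi\sqrt\epsilon}\int_\eta^{1-\eta}\sqrt{2s(1-s)}\,ds.$$

For small $\eta$, the clock $s^2/(1-s)^2$ has derivative at most one on $[0,\eta]$. The eigenvalues of the first piece are therefore bounded by those of Brownian motion on $[0,\eta]$, of which at most $1+\eta/(\pi\sqrt\epsilon)$ exceed $\epsilon$. The last piece is symmetric. Letting $\epsilon\to0$ and then $\eta\to0$ gives $\lambda_j\sim1/(32j^2)$. Hence

$$-\log Ee^{-t\|X\|^2/2}=\frac12\sum_j\log(1+t\lambda_j)\sim\frac\pi2\sqrt{t/32}.$$

The second claim follows from independence and de Bruijn's Tauberian theorem (Bingham, Goldie and Teugels, 1987, Theorem 4.12.9). For $U\ge0$, it states that $\log Ee^{-tU/2}\sim-a\sqrt t$ is equivalent to $\log P(U\le\epsilon)\sim-a^2/(2\epsilon)$.

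(ii) Expanding in the continuous orthonormal eigenfunctions $\phi_j$ gives the identity with

$$\omega(t,s)=\frac1{\Gamma(s,s)}\sum_j\lambda_j\phi_j(s)^2\frac{t\lambda_j}{1+t\lambda_j}.$$

Mercer's theorem and Fatou's lemma give the stated properties. ∎

**Lemma S.3.** Let $E_r=\{\sqrt{xW_r}\le|N_r|+1\}$. For large $x$, uniformly in $\tau$ and $0\le c\le x$,

$$P\{\mathcal T(c)>x\}\le2x^6\sup_{0<r<1}P(E_r)+Ce^{-x^2/C}.$$

*Proof.* Let $H(u,r)$ equal $G(u;0,r)$ for $u\le r$ and $G(u;r,1)$ for $u\ge r$. Both expressions vanish at $u=r$. The underlying functions $h$ are bounded and are Lipschitz in their parameters as elements of $L^1$. So the increments of $H$ and $G(\cdot;0,1)$ have variance at most $C$ times the distance between parameters. The corresponding drifts are $Cc$-Lipschitz.

By the Kolmogorov and Fernique theorems, the Hölder-$1/3$ seminorms of these two fields are at most $x$, except with probability at most $Ce^{-x^2/C}$. When they are, moving $r$ by at most $x^{-6}$ changes each of $N_r$ and $\sqrt{W_r}$ by at most $2/x$. Rejection then implies $E_r$ at some point of a fixed grid with at most $2x^6$ points. ∎

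**Lemma S.4.** Let $R\equiv1$, and let $\mathcal D$ be the limit of $D/\|\Sigma\|_F$ given by (1). For distinct $i,a,j,b\le N$, with $\chi_i=\mathbf 1(i\le k)$,

$$\operatorname{Cov}\{\Pi_{iajb},\mathcal D(k;1,N)\}=2(N-1)(N-2)(\chi_i-\chi_a)(\chi_j-\chi_b).$$

Consequently, for $k\le t$,

$$\operatorname{Cov}\{\mathcal D(k;1,N),\mathcal D(t;1,N)\}=2(N-1)(N-2)(k)_2(N-t)_2.$$

*Proof.* The coefficient of $Z_{ij}$ in $\mathcal D(k;1,N)$ is $2(N-k)_2$, $-2(k-1)(N-k-1)$ or $2(k)_2$, according as $\chi_i+\chi_j$ is $2$, $1$ or $0$. It therefore equals $2(N-1)(N-2)\chi_i\chi_j+u_i+u_j$ for suitable numbers $u_i$. The additive terms cancel against $\Pi_{iajb}$. Summing over the contrasts that make up $\mathcal D(t;1,N)$ gives the second identity. ∎

**Lemma S.5.** Let $\Xi$ be a centered Gaussian vector, or a centered continuous Gaussian process on $[0,1]$. Suppose $d=\operatorname{Cov}\{\Xi(\cdot),\Xi(t_0)\}$ is not identically zero. For every $y>0$, the probability $P(\sup|\Xi+cd|\le y)$ decreases strictly to zero on $c\ge0$.

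*Proof.* It is non-increasing by Anderson's theorem, and real analytic in $c$ by the Cameron–Martin formula. It is positive at zero and tends to zero as $c\to\infty$. So it cannot be constant on an interval. ∎
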